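# A Predictor-Corrector Algorithm for Normalized Monotone Linear Complementarity Problems with $\tilde O(\varepsilon^{-2/3})$-Iteration Complexity, and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers monotone linear complementarity problems (LCPs) whose data lie in $[-1,1]$ and which have a solution of $\ell_1$-norm at most one. Zero-sum matrix games are a special case. We give a predictor-corrector algorithm that reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2/3}\log^2 n)$ iterations. Up to logarithms, a randomized implementation takes parallel time $\varepsilon^{-2/3}$ and work $N\varepsilon^{-2/3}+\varepsilon^{-8/3}$, where $N$ is the dimension plus the number of nonzero entries. The best earlier parallel time known to us is $\min\{\sqrt n,1/\varepsilon\}$. We also prove a matching conditional lower bound. Unless all small-memory computations admit a polynomial parallel speedup, no algorithm with polynomially many processors improves on $\min\{\sqrt n,\varepsilon^{-2/3}\}$ by a fixed power.

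## 1. Introduction

The iteration count has been the main measure of progress for interior-point methods since the work of Karmarkar [1]. The predictor-corrector algorithm of Mizuno, Todd, and Ye (MTY) [2], extended to monotone LCPs in [3, 4], reduces the gap by a factor $1-\chi/\sqrt n$ per iteration, where $\chi$ is a constant. Fang and Yu [5] proposed to speed it up by letting the corrector make progress too. Their bound is again $O(\sqrt nL)$, and the factor $\sqrt n$ persists in recent work [6]. This raises two questions. Can another division of labor between predictor and corrector change the order of the bound? How far can any such modification go?

We answer both questions for normalized problems, the second under a complexity hypothesis. In this class, $|M_{ij}|\le1$, $|h_i|\le 1$, and some solution has $\ell_1$-norm at most one. Every solvable monotone LCP can be scaled into this form, given a bound on a solution. The accuracy $\varepsilon$ is then relative to that scale. Throughout, $\tilde O$ hides powers of $\log(n/\varepsilon)$.

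The alternatives to $\sqrt n$ on such problems are first-order methods with $\tilde O(1/\varepsilon)$ iterations, due to Nemirovski [7] and, for games, Nesterov [8]. Stochastic methods [9, 10] lower the total work for many games, but not the parallel time. The closest work is that of Karmarkar, O'Carroll, and Sidford [11, 12], who solve games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. That bound counts products only, and we know of no parallel time bound derived from it.

The lower bounds in [13, 14] restrict either the access to the matrix or the form of the steps. The classical P-hardness proof for linear programming [15] needs exponentially high accuracy. Kalai, Raz, and Regev [16] prove hardness of approximation by quasi-polynomial reductions, which do not determine an exponent.

This paper proves the following for normalized monotone LCPs.

1. A deterministic predictor-corrector algorithm needs $O(\varepsilon^{-2/3}\log^2n)$ iterations, each solving polylogarithmically many Newton systems (Theorem 3.6).
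2. With randomization it runs in parallel time $\tilde O(\varepsilon^{-2/3})$ and work $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-8/3})$ (Theorem 3.8).
3. A computation with $T$ steps and $(\ln T)^{3/2}$ bits of memory can be encoded with $n\le T^{2+o(1)}$ and $1/\varepsilon\le T^{3/2+o(1)}$ simultaneously (Theorem 4.4). If such computations are inherently sequential, every parallel time bound $\tilde O(n^a\varepsilon^{-b})$ with polynomially many processors has $2a+\frac32b\ge1$ (Corollary 4.5).

The better of MTY and the new algorithm attains every point of this boundary in iteration count.

The outer loop is an entropic proximal point method [17] with a large-step rule in the manner of Monteiro and Svaiter [18]. Outer loops of this kind, and the multiplicative stability of their iterates, are also used in [11, 12]. Reusing one matrix on a region where curvature is stable appears in [19]. Our contribution here is the way each step is computed. The predictor may change coordinates by exponentially large factors, and a clipped corrector then converges using only unconstrained linear systems.

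The lower bound combines polynomial encodings with local consistency constraints [20], as do the no-signaling proofs behind [16]. Its main additional idea is to spread the positions of one codeword over successive stages of the computation. This keeps both the solution and the infeasibility certificate short.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats matrix games and constructs the hard examples.

## 2. Description of the Algorithm

The LCP asks for $x\ge0$ such that $F(x)=Mx+h\ge0$ and $x^TF(x)=0$. We call it *normalized* if

$$M+M^T\succeq0,\qquad |M_{ij}|\le1,\qquad |h_i|\le1,\qquad e^Tx^*\le1\ \text{ for some solution }x^*. \tag{2.1}$$

Here $e$ is the vector of ones. An *$\varepsilon$-solution* is a vector $x\ge0$ with $F(x)\ge-\varepsilon e$ and $x^TF(x)\le\varepsilon$. Products and functions of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

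Let $n\ge2$ and $0<\varepsilon\le1/2$. Set

$$R=2\ln n+6,\qquad \bar\eta=\varepsilon^{-1/3},\qquad \zeta=\frac{\varepsilon}{100R^2},\qquad J=\left\lceil\log_2\frac{6R^2\bar\eta}{\zeta}\right\rceil .$$

Let $\operatorname{clip}(t)$ be the point of $[-\frac13,\frac13]$ nearest to $t$, and put

$$\omega(t)=\exp(\operatorname{clip}t)-1-\operatorname{clip}t .$$

The Lipschitz constant of $\omega$ is $\exp(1/3)-1<1/2$.

A *trial* at $x>0$ with step length $\eta\in[0,\bar\eta]$ has three parts.

*Predictor.* Set $p=x\exp(-\eta F(x))$ and $P=\operatorname{diag}(p)$. Reject if $e^Tp>2R$.

*Corrector.* Starting from $u=0$, replace $u$ a total of $J$ times by the solution $u^+$ of

$$(I+\eta MP)u^+=-\eta M\big(p-x+P\omega(u)\big). \tag{2.2}$$

*Test.* Set $z=p\exp(\operatorname{clip}u)$ and $x^+=x\exp(-\eta F(z))$. Accept if $\|x^+-z\|_1\le\zeta$, and reject otherwise.

For $\eta>0$, the substitution $\Delta x=Pu^+$ turns (2.2) into an ordinary interior-point Newton system, with matrix $M+(\eta P)^{-1}$. All $J$ corrections share this matrix.

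### 2.1. Main Steps of the Algorithm

*Step 0.* Set $x^0=e/n$, $\Lambda=0$, and $k=0$.

*Step 1.* If $\Lambda\ge R/\varepsilon$, return $\hat x=\Lambda^{-1}\sum_{j<k}\eta_jz^j$.

*Step 2.* Run the trial at $x^k$ with step length $\bar\eta$. If it is accepted, set $\eta_k=\bar\eta$ (a *full step*) and go to Step 4.

*Step 3.* Bisect $[0,\bar\eta]$, keeping an accepted left end and a rejected right end, until the length is at most $\zeta$. Let $\eta_k$ be the left end (a *short step*).

*Step 4.* Let $z^k$ and $x^{k+1}$ be the vectors $z$ and $x^+$ of the trial with $\eta_k$. Add $\eta_k$ to $\Lambda$, increase $k$ by one, and go to Step 1.

Lemma 3.2 shows inductively that $e^Tx^k\le R$. Hence $\eta=0$ is always accepted, and Step 3 is well defined.

## 3. Convergence and Complexity Analysis

We assume (2.1) throughout this section. For $w\ge0$ and $x>0$, define

$$V(w,x)=\sum_i\Big(w_i\ln\frac{w_i}{x_i}-w_i+x_i\Big)\ge0 .$$

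**Lemma 3.1.** *For $w\ge0$ and $x,x'>0$,*

(i) $V(w,x)-V(w,x')-V(x',x)=(w-x')^T\ln(x'/x)$;

(ii) $V(w,x)\ge\|w-x\|_1^2/(2\max\{e^Tw,e^Tx\})$;

(iii) $e^Tx\le2V(x^*,x)+2$.

*Proof.* Expansion gives (i). Taylor's formula gives

$$V(w,x)=\int_0^1(1-t)\sum_i\frac{(w_i-x_i)^2}{(1-t)x_i+tw_i}\,dt,$$

and (ii) follows by the Cauchy-Schwarz inequality. For (iii), use

$$0\le V(x^*,x/2)=V(x^*,x)+(\ln2)\,e^Tx^*-\tfrac12e^Tx. \qquad\square$$

**Lemma 3.2.** *For every iterate $x^k$ and every $w\ge0$,*

$$\sum_{j<k}\eta_jF(z^j)^T(z^j-w)+V(w,x^k)+\sum_{j<k}V(x^{j+1},x^j)\le V(w,x^0)+1. \tag{3.1}$$

*In particular,*

$$V(x^*,x^k)+\sum_{j<k}V(x^{j+1},x^j)\le\ln n+2,\qquad e^Tx^k\le R. \tag{3.2}$$

*Proof.* An accepted trial has $e^Tz\le2.8R$. Since $R>7$, it also has $e^Tx^+\le3R$ and $\|F(z)\|_\infty\le3R$. As $\ln(x^+/x)=-\eta F(z)$, Lemma 3.1(i) gives

$$\eta F(z)^T(z-w)\le V(w,x)-V(w,x^+)-V(x^+,x)+3R\eta\zeta .$$

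The step lengths sum to at most $R/\varepsilon+\bar\eta\le2R/\varepsilon$, so the last terms sum to less than one. This proves (3.1).

By monotonicity, $F(z)^T(z-x^*)\ge F(x^*)^T(z-x^*)\ge0$ for $z\ge0$. Also $V(x^*,x^0)\le\ln n+1$. Taking $w=x^*$ and using Lemma 3.1(iii) proves (3.2). $\square$

In the next three lemmas, $x=x^k$ is a fixed iterate.

**Lemma 3.3.** *There is a smooth curve $\xi(s)>0$, $s\ge0$, with $\xi(s)=x\exp(-sF(\xi(s)))$ and $e^T\xi(s)\le R$. The function*

$$g(s)=s\,\|\xi(s)-x\|_1$$

*has Lipschitz constant at most $3R^2\bar\eta$ on $[0,\bar\eta]$.*

*Proof.* The equation $\ln\xi+sF(\xi)=\ln x$ has the nonsingular Jacobian $\operatorname{diag}(\xi)^{-1}+sM$. It therefore defines a curve starting at $\xi(0)=x$.

Along this curve, Lemma 3.1(i) and monotonicity give $V(x^*,\xi)\le V(x^*,x)$. Hence $e^T\xi\le R$ and $\|F(\xi)\|_\infty\le2R$. On bounded intervals the curve thus stays in a compact subset of the open orthant, so it exists for all $s\ge0$.

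Differentiating the equation and multiplying by $\xi'^T$ gives

$$\frac{\|\xi'\|_1^2}{R}\le\sum_i\frac{(\xi_i')^2}{\xi_i}\le-F(\xi)^T\xi'\le2R\|\xi'\|_1 .$$

So $\|\xi'\|_1\le2R^2$. The Lipschitz constant of $g$ is at most $2R+2R^2\bar\eta\le 3R^2\bar\eta$. $\square$

**Lemma 3.4.** *If $g(\eta)\le1/3$, the trial is accepted, with $e^Tp\le1.4R$ and $\|x^+-z\|_1\le\zeta/2$.*

*Proof.* Write $\xi=\xi(\eta)$ and $u^*=-\eta M(\xi-x)$. Then $\xi=p\exp(u^*)$ and $\|u^*\|_\infty\le1/3$, so $e^Tp\le1.4R$. Moreover $\xi=p+Pu^*+P\omega(u^*)$, so $u^*$ is a fixed point of (2.2).

Let $B=\eta P^{1/2}MP^{1/2}$. Subtracting the fixed-point equation from (2.2) gives

$$P^{1/2}(u^+-u^*)=-B(I+B)^{-1}P^{1/2}\big(\omega(u)-\omega(u^*)\big).$$

Since $B$ is monotone,

$$\|v\|^2+\|Bv\|^2\le\|(I+B)v\|^2\le2\big(\|v\|^2+\|Bv\|^2\big)\quad\text{for all }v. \tag{3.3}$$

Hence $\|B(I+B)^{-1}\|\le1$, and each correction at least halves $\|P^{1/2}(u-u^*)\|$. The initial value of this norm is at most $\sqrt{2R}/3$. After $J$ corrections,

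$$\|z-\xi\|_1\le\exp(1/3)\sqrt{e^Tp}\,\|P^{1/2}(u-u^*)\|\le R2^{-J}.$$

Finally, $x^+=\xi\exp(-\eta M(z-\xi))$, where each exponent is at most $\bar\eta R2^{-J}\le1$ in absolute value. Thus $\|x^+-\xi\|_1\le2R^2\bar\eta2^{-J}$, and

$$\|x^+-z\|_1\le3R^2\bar\eta2^{-J}\le\zeta/2. \qquad\square$$

**Lemma 3.5.** *A short step satisfies $\eta_k\|x^{k+1}-x^k\|_1\ge1/4$.*

*Proof.* Write $\eta=\eta_k$ and $\xi=\xi(\eta)$. Some step length within $\zeta$ of $\eta$ was rejected. Lemmas 3.3 and 3.4 therefore give $g(\eta)\ge\frac13-3R^2\bar\eta\zeta$.

For the accepted trial, Lemma 3.1(ii) and monotonicity give

$$\begin{aligned}\frac{\|x^+-\xi\|_1^2}{3R}&\le V(x^+,\xi)+V(\xi,x^+)=-\eta(x^+-\xi)^TM(z-\xi)\\&\le-\eta(x^+-\xi)^TM(z-x^+)\le\eta\zeta\|x^+-\xi\|_1 .\end{aligned}$$

So $\|x^+-\xi\|_1\le3R\eta\zeta$, and

$$\eta\|x^+-x\|_1\ge\tfrac13-3R^2\bar\eta\zeta-3R\bar\eta^2\zeta\ge\tfrac14. \qquad\square$$

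**Theorem 3.6.** *On a normalized LCP, the algorithm returns an $\varepsilon$-solution after at most $17R^2\varepsilon^{-2/3}$ iterations. Each iteration uses $O(\log(R/\varepsilon))$ Newton matrices, with $O(\log(R/\varepsilon))$ right-hand sides for each.*

*Proof.* There are at most $R\varepsilon^{-2/3}+1$ full steps. By Lemmas 3.1(ii) and 3.5, a short step has $V(x^{k+1},x^k)\ge1/(32R\bar\eta^2)$. By (3.2), these quantities sum to at most $R/2$. Hence there are at most $16R^2\varepsilon^{-2/3}$ short steps. The cost per iteration follows from Step 3 and the choice of $J$.

Let $x^k$ be the last iterate. Since $F$ is affine,

$$\Lambda F(\hat x)=\sum_{j<k}\eta_jF(z^j)=\ln(x^0/x^k)\ge-\ln(nR)\,e\ge-Re .$$

Thus $F(\hat x)\ge-\varepsilon e$. The function $x^TF(x)$ is convex, so (3.1) with $w=0$ gives $\hat x^TF(\hat x)\le2/\Lambda\le\varepsilon$. $\square$

The Newton matrices need not be factored. In the next two statements, arithmetic operations, elementary functions, and random draws have unit cost.

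We use the matrix Chernoff bound [21] in the following form. Let $X_1,\dots,X_s$ be independent copies of a random matrix $X$ of order $\nu$, with $0\preceq X\preceq\kappa I$ and $\mathbb EX=I$. Their average lies between $\frac12I$ and $\frac32I$, except with probability at most $2\nu\exp(-s/(10\kappa))$.

**Lemma 3.7.** *Let $B=\eta P^{1/2}MP^{1/2}$ with $\eta\le\bar\eta$ and $e^Tp\le2R$, and fix $c>0$. A system with matrix $I+B$ can be solved with relative error and failure probability at most $(\varepsilon/n)^c$ in parallel time $\tilde O(1)$. This uses $\tilde O(1)$ products with $M$ and $M^T$, and $\tilde O(n+\varepsilon^{-2})$ further work, including access to entries of $M$.*

*Proof.* Put $\pi=p/e^Tp$ and $K=4R^2\bar\eta^2$. Then $B_{ij}^2\le K\pi_i\pi_j$, so row $b_i^T$ of $B$ satisfies $\|b_i\|^2\le K\pi_i$.

Draw $s=O(K\log(n/\varepsilon))$ indices $i$ from $\pi$, and let $C$ have the rows $b_i^T/\sqrt{s\pi_i}$. With $W=I+B^TB$, apply the Chernoff bound to

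$$X=W^{-1/2}\big(I+b_ib_i^T/\pi_i\big)W^{-1/2},\qquad\kappa=1+K .$$

With the required probability, $\frac12W\preceq I+C^TC\preceq\frac32W$. By (3.3), $I+C^TC$ is then within constant factors of $(I+B)^T(I+B)$.

Column $j$ of $C$ has squared norm at most $K\pi_j$. Sampling its columns in the same way gives an $s\times s$ matrix $E$ such that $I+EE^T$ is within constant factors of $I+CC^T$. The eigenvalues of $I+EE^T$ lie in $[1,1+K]$. Repeated squaring of a scaled Neumann series therefore inverts it to any inverse-polynomial accuracy with $\tilde O(1)$ matrix products. These cost $\tilde O(s^3)=\tilde O(\varepsilon^{-2})$.

Preconditioned Richardson iteration now applies $(I+CC^T)^{-1}$ in $\tilde O(1)$ steps. This also applies

$$(I+C^TC)^{-1}=I-C^T(I+CC^T)^{-1}C .$$

Since $\|C\|^2\le K$, inverse-polynomial accuracy preserves its quality as a preconditioner. A second Richardson iteration then solves the normal equations of $I+B$ in $\tilde O(1)$ steps. Each product with $C$ or $C^T$ needs one product with $M$ or $M^T$ and $\tilde O(n+s)$ other operations. $\square$

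**Theorem 3.8.** *Let $N$ be $n$ plus the number of nonzero entries of $M$. With probability at least $1-1/n$, an $\varepsilon$-solution of a normalized LCP is found in parallel time $\tilde O(\varepsilon^{-2/3})$ and work $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-8/3})$.*

*Proof.* In the variable $v=P^{1/2}u$, system (2.2) has matrix $I+B$ and a polynomially bounded right-hand side. Solve it by Lemma 3.7. Since the corrector contracts by $1/2$, errors of size $\delta$ in the solves change the final $v$ by at most $2\delta$. For a small inverse-polynomial $\delta$, the slack $\zeta/2$ in Lemma 3.4 absorbs this change.

The rest of the analysis uses only the acceptance test and the fact that a trial with $g(\eta)\le1/3$ is accepted. Theorem 3.6 and a union bound finish the proof. $\square$

*Remark 3.9.* High precision is not needed. Round $\eta_j$ and $z^j$, and store $\ln(nx^k)=-\sum_{j<k}\eta_jF(z^j)$ exactly. With $\sigma=\sqrt p$, the corrector uses the functions $\sigma\omega(v/\sigma)$ and $\sigma^2\exp(\operatorname{clip}(v/\sigma))$. Both are Lipschitz in $(\sigma,v)$ on bounded sets, and $\|(I+B)^{-1}\|\le1$. Small inverse-polynomial rounding errors therefore fit in the same slack.

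*Remark 3.10.* The MTY algorithm finds an $\varepsilon$-solution in $O(\sqrt n\log(n/\varepsilon))$ iterations. To see this, add a variable $t$ as in [22], with slacks $Mx+h+te$ and $n+1-e^Tx$. The point $(x,t)=(e,10n^2)$ lies in the neighborhood $\|xy-\mu e\|\le\mu/4$ of the enlarged problem, so [3, 4] apply. Monotonicity relative to the solution $(x^*,0)$ shows that $t$ is at most the gap. A feasible point with gap at most $\varepsilon$ thus gives an $\varepsilon$-solution.

## 4. Examples and Lower Bounds

### Example 1: Matrix Games

Let $G$ have entries in $[-1,1]$. Its value is $\min_u\max_i(Gu)_i$, taken over probability vectors $u$. Put $A=(G+3ee^T)/4$ and

$$M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad h=\frac14\begin{pmatrix}-e\\e\end{pmatrix}. \tag{4.1}$$

The value of $A$ lies in $[\frac12,1]$. Dividing a pair of optimal strategies by four times this value gives a solution of $\ell_1$-norm at most one. So (4.1) is normalized.

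An $\varepsilon$-solution $(u,v)$ satisfies

$$A^Tv\ge(\tfrac14-\varepsilon)e,\qquad Au\le(\tfrac14+\varepsilon)e,\qquad \tfrac14-\varepsilon\le e^Tv\le e^Tu+4\varepsilon .$$

For $\varepsilon\le1/100$, the strategies $u/e^Tu$ and $v/e^Tv$ therefore have duality gap $O(\varepsilon)$. The rank-one shift adds only $O(n)$ work to a product with $M$. Hence Theorem 3.8 holds for games, with $N$ the number of rows, columns, and nonzero entries of $G$.

### Example 2: Games That Simulate Programs

A *program* is a list of $T$ instructions $\xi_a\leftarrow1-\xi_b\xi_c$ acting on $S\le(\ln T)^{3/2}$ one-bit registers, which are initially zero. Its output is the final value of $\xi_1$. Parallel time now refers to the bit model.

**Hypothesis 4.1.** There is no $\delta>0$ for which a bounded-error algorithm with $T^{O(1)}$ processors finds the output of every program in time $O(T^{1-\delta})$.

This is a worst-case, small-memory form of the assumption that iterated hashing is sequential [23]. The analogous statement for iterating a black-box function is a theorem; see [24, Proposition 17]. The hypothesis is used only in Corollary 4.5.

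**Parameters.** Let $T$ be large and $\lambda=\ln T$. Call a quantity *small* if it is at most $\exp(O(\lambda^{0.95}\ln\lambda))$. The number $\Gamma=2^{\lceil\lambda^{0.96}\rceil}=T^{o(1)}$ exceeds every small quantity below.

Set $k=\lceil\lambda^{1/20}\rceil$ and $d=\lceil\lambda^{4/5}\rceil$. Let $\mathbb F$ be the field with a prime number $q\in[2^k,2^{k+1}]$ of elements. Let $m$ be the least integer with $q^{mk}\ge T$, so that $m=\Theta(\lambda^{0.9})$. Define

$$D=q^m,\quad\beta_i=(d+1)\Big(\frac dq\Big)^{i-d},\quad\kappa=D\beta_m,\quad\ell_j=\frac{(4\kappa)^{j-k}}{4D^2},\quad\alpha=\frac{\ell_0}{2D}.$$

Then $T\le D^k\le T^{1+o(1)}$ and $\kappa=(d+1)d^{m-d}q^d\ge1$. The quantities $D$, $q^d$, $(4\kappa)^k$, and $1/\alpha$ are small.

Let $m'\ge m$ be the least integer with $\beta_{m'}\le\alpha/2$, so that $(1-\beta_{m'})^{-1}\le1+\alpha$. Since $d\le\sqrt q$, the number $q^{m'}$ is small. Also $m'<q$ and $(k+1)S\le d^2$.

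**States and tables.** A *state* is a $d\times d$ matrix $Z$ over $\mathbb F$. We identify it with the polynomial $Z(j,z)=\sum_{0\le\mu,\nu<d}Z_{\mu\nu}j^\mu z^\nu$. For $r\in\mathbb F^i$, define the linear map

$$H_r(Z)=\big(Z(1,r_1),\dots,Z(i,r_i)\big).$$

A map from states to $\mathbb F^s$, $s\le2m'$, is *simple* if it is a sum of $d+1$ maps that each depend on at most three columns. Linear maps are simple. So is an instruction, acting on three entries of $Z$, followed by a linear map.

A *table* for a map $\psi$ into $\mathbb F^s$ is a vector of real variables indexed by $\mathbb F^s$. Its *true value* at $Z$ is the unit vector at position $\psi(Z)$. Its *error* $\operatorname{err}_Z$ is the sum of the variables at all other positions. The error of a family of tables is the average of their errors.

A *short family* has one table for each $H_r$ with $r\in\mathbb F^m$. A *long family* has one for each $H_r$ with $r\in\mathbb F^{m'}$.

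A *system* is a set of equations $Ax=0$ with coefficients $0,\pm1$ in nonnegative variables. Its size is the number of variables plus the number of equations. A *certificate* for an inequality $c^Tx\ge0$ is a vector $u$ with $c\ge A^Tu$. A nonnegative combination of inequalities is certified by the same combination of their certificates.

**Lemma 4.2.** *Let $p$ be a short family ($i=m$) or a long family ($i=m'$), and let $\tau$ be a table for a simple map $\psi$. There is a system of small size, called a link from $p$ to $\tau$, such that for every state $Z$:*

(i) *the true values of $p$ and $\tau$ extend to a 0-1 solution;*

(ii) *the inequality $(1-\beta_i)\operatorname{err}_Z(\tau)\le\operatorname{err}_Z(p)$ has a certificate of small norm.*

*Proof.* Write $\psi=\sum_{l=1}^{d+1}\psi_l(C_l)$, where each $C_l$ is a triple of columns. We treat the following as formal unknowns, called *views*:

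- the triples $C_l$;
- the partial sums $\Sigma_l$, with $\Sigma_{d+1}=\psi$;
- the polynomials $Y_j=Z(j,\cdot)$ of degree less than $d$, for $1\le j\le i$;
- the vectors $H_r$, for $r\in\mathbb F^j$ and $1\le j\le i$.

We regard $\Sigma_0=0$ and $H_\emptyset$ as constants. The views are related by

$$\Sigma_l=\Sigma_{l-1}+\psi_l(C_l),\qquad H_{(r,z)}=(H_r,Y_j(z))\quad(r\in\mathbb F^{j-1},\ z\in\mathbb F).$$

In addition, for each column $\nu$ of $C_l$, the $\nu$th coefficient of $Y_j$ equals $\sum_\mu Z_{\mu\nu}j^\mu$.

For every nonempty set of at most five views, introduce one variable for each assignment that satisfies the relations among those views. Require the variables of each subset to be the marginal sums of the variables of the set. Identify the variables of the single views $H_r$, $r\in\mathbb F^i$, with $p$, and those of $\psi$ with $\tau$. This system has small size, and the assignments induced by $Z$ prove (i).

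Fix $Z$. For a view $Q$, let $[Q]$ indicate that $Q$ has its value at $Z$, and put $\bar Q=1-[Q]$. For a function $f$ of at most five views, let $\langle f\rangle$ be the sum of the corresponding variables weighted by $f$. Enlarging the set of views changes $\langle f\rangle$ by a combination of equations whose multipliers are values of $f$. A pointwise inequality on one set of views has certificate zero.

Multiply $\bar\Sigma_l\le\bar\Sigma_{l-1}+\bar C_l$ by $\bar\psi[H_r]$ and sum over $l$. This gives

$$\langle\bar\psi[H_r]\rangle\le\sum_l\langle\bar\psi\,\bar C_l[H_r]\rangle. \tag{4.2}$$

Fix $l$ and a value $c$ of $C_l$ different from its value at $Z$. Put

$$t_j=q^{-j}\sum_{r\in\mathbb F^j}\big\langle\bar\psi\,\mathbf 1_{C_l=c}\,[H_r]\big\rangle .$$

On the five views $\psi,C_l,H_r,Y_j,H_{(r,z)}$ we have

$$[H_{(r,z)}]=[H_r]\,\mathbf 1_{Y_j(z)=Z(j,z)} .$$

Pass to the first four views and average over $z$. The last indicator has average at most $1$, and at most $d/q$ if $Y_j\ne Z(j,\cdot)$.

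A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. Hence the wrong column in $c$ forces $Y_j\ne Z(j,\cdot)$ for all but at most $d-1$ indices $j$. It follows that $t_i\le(d/q)^{i-d}t_0$.

Sum over $c$ and $l$. By (4.2), the average of $\langle\bar\psi[H_r]\rangle$ over $r\in\mathbb F^i$ is at most $\beta_i\langle\bar\psi\rangle$. Averaging $\bar\psi\le\bar H_r+\bar\psi[H_r]$ now gives the inequality in (ii). The derivation has a small number of terms, with multipliers at most one in absolute value. Its certificate therefore has small norm. $\square$

**Blocks.** Reserve disjoint slots $0,\dots,k$, of $S$ entries each, in the state. Slot $0$ holds the registers. Let $\mathrm{save}_j$ copy slot $0$ into slots $1,\dots,j$. Let $\mathrm{restore}_j$ copy slot $j$ into slots $0,\dots,j-1$. Both maps are linear.

Pad the program with identity instructions to length $D^k$. A block of level $0$ is one instruction. A block of level $j$ is $\mathrm{save}_j$ followed by $D$ consecutive blocks of level $j-1$.

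Inside a block of level $j$, let $Z_0$ be the state after $\mathrm{save}_j$, and $Z_t$ the state after $t$ subblocks. The subblocks change only slots below $j$, so

$$\mathrm{restore}_j(Z_t)=Z_0\qquad(0\le t\le D). \tag{4.3}$$

**Lemma 4.3.** *Let $f$ be the map computed by a block of level $j\le k$. There is a system of size at most $\Gamma(2D^2)^j$, containing long families $p$ and $p'$, in which each variable occurs in at most $2\Gamma$ equations. For every state $Z$:*

(i) *the true values of $p$ at $Z$ and of $p'$ at $f(Z)$ extend to a 0-1 solution with at most $\Gamma(5D)^j$ ones;*

(ii) *the inequality $\operatorname{err}_{f(Z)}(p')\le(1+\ell_j)\operatorname{err}_Z(p)$ has a certificate of squared norm at most $\Gamma(5D)^j$.*

*Proof.* For $j=0$, link $p$ to each table of $p'$, using the simple maps $H_r\circ f$. The claims follow from Lemma 4.2 and $\alpha\le\ell_0$.

Let $j\ge1$, and list $\mathbb F^m$ as $r^1,\dots,r^D$. Introduce long families $p^0,\dots,p^D=p'$, and a short family $(s_{t,y})$ whose $t$th table is for $H_{r^t}$. For each $t\in\{1,\dots,D\}$ and $y\in\mathbb F^m$, take a copy of the system of the $t$th subblock, with input $p^{t,y}$ and output $\tilde p^{t,y}$. Add the following equations.

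(a) Link $p$ to each table of $p^0$, using the maps $H_r\circ\mathrm{save}_j$.

(b) Link $s$ to each table of $p^0$, using the maps $H_r$.

(c) For each $t$ and $r\in\mathbb F^{m'}$, link $p^{t-1}$ to the table $(p^{t,y}_{r,y'})_{y,y'}$, using the map $(H_{r^t}\circ\mathrm{restore}_j,\,H_r)$.

(d) For all $t,y,r$, require

$$\sum_{y'}p^{t,y}_{r,y'}=\sum_{y'}\tilde p^{t,y}_{r,y'}=s_{t,y},\qquad p^t=\sum_y\tilde p^{t,y}.$$

The added part has small size, and there are $D^2$ copies. This gives the size bound. A variable occurs only in the equations added for one block and for at most one of its subblock copies. This gives the bound on occurrences.

Fix $Z$ and put $y_t=H_{r^t}(Z_0)$. Give $s$ its true value at $Z_0$, and $p^t$ its true value at $Z_t$. Give copy $(t,y_t)$ its solution for $Z_{t-1}$, and set all other copies to zero. By (4.3) and Lemma 4.2(i), this extends to a solution. Only $D$ copies are nonzero, which proves (i).

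For (ii), write $\ell=\ell_{j-1}$ and

$$E_t=\operatorname{err}_{Z_t}(p^t),\quad w_t=\sum_{y\ne y_t}s_{t,y},\quad a_t=\operatorname{err}_{Z_{t-1}}(p^{t,y_t}),\quad\tilde a_t=\operatorname{err}_{Z_t}(\tilde p^{t,y_t}).$$

Equations (a)-(d) give certificates of small norm for

$$E_0\le(1+\alpha)\operatorname{err}_Z(p),\qquad(D-\kappa)E_0\le\sum_tw_t,$$

$$w_t+a_t\le(1+\alpha)E_{t-1},\qquad E_t\le w_t+\tilde a_t .$$

By induction, copy $(t,y_t)$ certifies $\tilde a_t\le(1+\ell)a_t$. With $\theta=(1+\ell)(1+\alpha)$, we obtain $E_t\le\theta E_{t-1}-\ell w_t$. Since $\theta\ge1$ and $w_t\ge0$,

$$E_D\le\theta^DE_0-\ell\sum_tw_t\le\big(\theta^D-D\ell+\kappa\ell\big)E_0. \tag{4.4}$$

We have $\alpha\le\ell/(2D)$ and $\ell\le1/(4D^2)$. Thus $D(\theta-1)\le D\ell+\ell\le2D\ell\le1$, and

$$\theta^D\le1+D\ell+\ell+4D^2\ell^2\le1+D\ell+2\ell\le2 .$$

The term $D\ell$ cancels in (4.4), leaving

$$E_D\le(1+3\kappa\ell)(1+\alpha)\operatorname{err}_Z(p)\le(1+4\kappa\ell)\operatorname{err}_Z(p).$$

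This is the required inequality, because $4\kappa\ell=\ell_j$.

The derivation uses only $D$ of the copies, with weights $\theta^{D-t}\le2$, and their equations are disjoint. The squared norm of the certificate is therefore at most $4D\cdot\Gamma(5D)^{j-1}+\Gamma\le\Gamma(5D)^j$. $\square$

**Theorem 4.4.** *Consider a program with $T$ instructions and at most $(\ln T)^{3/2}$ registers. In parallel time $T^{o(1)}$, with $T^{O(1)}$ processors, one can construct a game $G$ and a number $\gamma\ge T^{-3/2-o(1)}$ such that:*

(i) *$G$ has at most $T^{2+o(1)}$ rows and columns, and its entries are $O(\log T)$-bit numbers in $[-1,1]$;*

(ii) *the value of $G$ is $0$ if the output is $1$, and at least $\gamma$ if the output is $0$.*

*Proof.* Take the system of Lemma 4.3 for the block of level $k$. Link $p'$ to a table $o$ for the output register. Add equations that fix $p$ to its true value at $Z=0$, and the equation $o_1=1$.

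Write the result as $Ax=b$, $x\ge0$. Its size is at most $T^{2+o(1)}$. The vector $b$ and every column $A_j$ have $\ell_1$-norm at most $T^{o(1)}$. Put $X=2\Gamma(5D)^k=T^{1+o(1)}$.

If the output is $1$, there is a solution with $e^Tx\le X$. If the output is $0$, Lemmas 4.2 and 4.3 certify

$$o_1\le\operatorname{err}_{f(0)}(o)\le4\operatorname{err}_0(p)$$

with norm at most $2\sqrt X+\Gamma$. Both $\operatorname{err}_0(p)$ and $o_1-1$ are combinations of the added equations, with multipliers of small norm. Hence, for $U=2\sqrt X+2\Gamma$, the Cauchy-Schwarz inequality gives

$$\|Ax-b\|\ge1/U\qquad\text{for all }x\ge0. \tag{4.5}$$

Pad with zero rows to a power of two, and let $\mathsf H$ be the Hadamard matrix of that order, with entries $\pm1$. Orthogonality gives

$$\|v\|\le\|\mathsf Hv\|_\infty\le\|v\|_1 .$$

Let $C$ have the columns $XA_j-b$ and one further column $-b$. Choose a power of two $\Delta=T^{1+o(1)}$ that bounds their $\ell_1$-norms, and set

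$$G=\frac1\Delta\begin{pmatrix}\mathsf HC\\-\mathsf HC\end{pmatrix}.$$

This proves (i). As $u$ ranges over probability vectors, $Cu$ ranges over the vectors $Ax-b$ with $x\ge0$ and $e^Tx\le X$. The value of $G$ is the minimum of $\|\mathsf HCu\|_\infty/\Delta$. It is zero when the output is $1$. Otherwise, by (4.5), it is at least $\gamma=1/(\lceil U\rceil\Delta)$.

The equations added for each copy of a block have small size and depend on at most one instruction. They can all be written down independently in time $T^{o(1)}$. Forming $\mathsf HC$ takes polylogarithmic parallel time. $\square$

**Corollary 4.5.** *Assume Hypothesis 4.1, and let $0<\delta<1$. No bounded-error algorithm with $(n/\varepsilon)^{O(1)}$ processors finds $\varepsilon$-solutions of all normalized LCPs with $O(\log(n/\varepsilon))$-bit data in time*

$$O\big((\sqrt n+\varepsilon^{-2/3})^{1-\delta}\big).$$

*This holds even for skew-symmetric $M$. In particular, time $\tilde O(n^a\varepsilon^{-b})$ is impossible when $a,b\ge0$ and $2a+\frac32b<1$.*

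*Proof.* Apply (4.1) to the game of Theorem 4.4, with $\varepsilon$ a sufficiently small constant multiple of $\gamma$. An $\varepsilon$-solution determines the output of the program. Both $\sqrt n$ and $\varepsilon^{-2/3}$ are at most $T^{1+o(1)}$. The program would therefore be evaluated in time $T^{1-\delta+o(1)}$, contrary to the hypothesis.

The last statement follows from $n^a\varepsilon^{-b}\le(\sqrt n+\varepsilon^{-2/3})^{2a+3b/2}$. $\square$

*Remark 4.6.* The corollary also bounds the iteration count of any method whose setup and iterations each take polylogarithmic time on polynomially many processors. Such iterations may solve linear systems with polynomially long entries exactly [25]. The bound therefore does not depend on the choice of neighborhood, centering parameter, or corrector.

Conversely, if $2a+\frac32b\ge1$, then $\min\{\sqrt n,\varepsilon^{-2/3}\}\le n^a\varepsilon^{-b}$. Theorem 3.6 and Remark 3.10 then give $\tilde O(n^a\varepsilon^{-b})$ iterations.

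## 5. Conclusion

An exponential predictor and a clipped corrector solve normalized monotone LCPs, including matrix games, in $\tilde O(\varepsilon^{-2/3})$ parallelizable iterations. This result is unconditional. Up to logarithms, it improves on the MTY bound when $\varepsilon>n^{-3/4}$, and on the work $N/\varepsilon$ of first-order methods when $N>\varepsilon^{-5/3}$. It does not improve the $O(\sqrt nL)$ bound for exact solutions, and no numerical experiments are reported.

Under Hypothesis 4.1, the order $\min\{\sqrt n,\varepsilon^{-2/3}\}$ cannot be lowered by a fixed power, either by modifying the predictor and corrector or by any other algorithm with polynomially many processors.

## References

[1] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, pp. 373–395, 1984.

[2] S. Mizuno, M. J. Todd, and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research*, vol. 18, pp. 964–981, 1993.

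[3] Y. Ye and K. Anstreicher, "On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP," *Mathematical Programming*, vol. 62, pp. 537–551, 1993.

[4] J. Ji, F. A. Potra, and S. Huang, "Predictor-corrector method for linear complementarity problems with polynomial complexity and superlinear convergence," *Journal of Optimization Theory and Applications*, vol. 85, pp. 187–199, 1995.

[5] D. Fang and Q. Yu, "An improved predictor-corrector interior-point algorithm for linear complementarity problems with $O(\sqrt nL)$-iteration complexity," *Journal of Applied Mathematics*, Article ID 340192, 2011.

[6] H. Ma, L. A. Végh, and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815, 2026.

[7] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, pp. 229–251, 2004.

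[8] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, pp. 127–152, 2005.

[9] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Variance reduction for matrix games," in *NeurIPS*, 2019.

[10] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions," in *SODA*, 2024.

[11] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," in *FOCS*, 2025.

[12] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," preprint, 2026.

[13] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria," in *COLT*, 2025.

[14] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research*, vol. 62, pp. 233–252, 1996.

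[15] D. Dobkin, R. J. Lipton, and S. Reiss, "Linear programming is log-space hard for P," *Information Processing Letters*, vol. 8, pp. 96–97, 1979.

[16] Y. T. Kalai, R. Raz, and O. Regev, "On the space complexity of linear programming with preprocessing," in *ITCS*, 2016.

[17] J. Eckstein, "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming," *Mathematics of Operations Research*, vol. 18, pp. 202–226, 1993.

[18] R. D. C. Monteiro and B. F. Svaiter, "Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems," *SIAM Journal on Optimization*, vol. 22, pp. 914–935, 2012.

[19] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *NeurIPS*, 2020.

[20] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics*, vol. 3, pp. 411–430, 1990.

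[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, pp. 389–434, 2012.

[22] M. Kojima, S. Mizuno, and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming*, vol. 44, pp. 1–26, 1989.

[23] D. Boneh, J. Bonneau, B. Bünz, and B. Fisch, "Verifiable delay functions," in *CRYPTO*, 2018.

[24] S. A. Cook, Y. Filmus, and D. T. M. Lê, "The complexity of the comparator circuit value problem," arXiv:1208.2721.

[25] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Information Processing Letters*, vol. 18, pp. 147–150, 1984.
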